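# COMPLEX MAXIMUM LIKELIHOOD ICA HAS NO SPURIOUS STABLE EQUILIBRIA FOR CIRCULAR GENERALIZED GAUSSIAN SOURCES OF COMMON SHAPE c ≥ 1/2, c ≠ 1

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The known stability conditions for complex maximum likelihood (ML) independent component analysis (ICA) describe a neighborhood of a separating matrix. They leave open whether the algorithm can be trapped elsewhere. We determine the stability of every equilibrium of the mean natural gradient flow, for any number of circular generalized Gaussian sources with a common shape $c\ge 1/2$, $c\ne1$. These are all the log-concave non-Gaussian members of the family, both sub-Gaussian and super-Gaussian. An equilibrium is stable if and only if it separates the sources. For rational $c$, the flow converges to a separating matrix from almost every initial point. The sub-Gaussian case rests on a total positivity property of circular means in the plane. Some lower bound on the shape is necessary: for every sufficiently small $c$, the exact likelihood has stable non-separating equilibria in some dimension.

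*Index Terms*— Independent component analysis, Maximum likelihood, Global stability, Generalized Gaussian distribution, Total positivity

## 1. INTRODUCTION

In complex ICA one observes $\mathbf x=\mathbf A\mathbf s$, where $\mathbf A$ is an invertible $N\times N$ matrix and the entries of $\mathbf s$ are independent. A matrix $\mathbf W$ is *separating* if $\mathbf W\mathbf A$ has exactly one nonzero entry in each row and column. ML ICA searches for such a matrix by following the natural gradient of a nonconvex cost.

Li and Adalı [1] carried the real-valued analysis of Amari *et al.* [2] to the complex domain and obtained conditions for a positive definite Hessian at a separating point. Related local analyses and performance bounds appear in [3], [4], [5], and [6] gives a recent rigorous account of the real case. For the circular generalized Gaussian distribution (GGD), the example studied in [1], one of the conditions degenerates to an equality because the output phases are free. None of the conditions applies to non-separating equilibria.

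Less is known globally. Cheung and Xu [7] classified the equilibria for two real sources and a cubic nonlinearity. The closest result we know in arbitrary dimension is due to Boumal [8] and Jin [9]: the only local maxima of the entrywise $\ell_4$ norm on the orthogonal group are signed permutations. That result concerns a quartic contrast under an exact whitening constraint.

In this paper we classify the equilibria of the unconstrained complex likelihood, for all $N$ and all common circular GGD shapes $c\ge1/2$, $c\neq 1$. Our escape direction extends the rank-two pivot of [9] to nonunitary matrices. Most of the work goes into moment inequalities of arbitrary real order, which show that this direction has negative curvature. We also allow weak noncircularity, and we show that the classification fails for very heavy tails.

## 2. MOMENTS OF MIXTURES OF GGD SOURCES

Fix $c>0$ and put $a=1/c$. The sources are independent with density proportional to $\exp(-|s|^{2c})$ on $\mathbb C$, their scales being absorbed in $\mathbf A$. Then $u=|s|^2$ has density $f(u)=e^{-u^c}/\Gamma(1+a)$, and

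$$Eu^z=\Gamma(a(z+1))/\Gamma(a),\qquad \sigma^2:=Eu .$$

Let $k(u)=f(u)^{-1}\int_u^\infty f$. Integration by parts gives $E\{s\,\phi(s)\}=E\{k(|s|^2)\,\partial\phi/\partial s^*\}$, and $Ek=\sigma^2$.

For a nonzero $p\in[0,\infty)^N$, write $y=\sum_j\sqrt{p_j}\,s_j$ and

$$F(p)=E|y|^{2c},\qquad h=F^{1/c},\qquad \delta=c^2\sigma^2E|y|^{2c-2}.$$

The integration by parts formula yields

$$F_j:=\partial F/\partial p_j=c^2E\{k(|s_j|^2)\,|y|^{2c-2}\}. \tag{1}$$

With $D_j=p_j\,\partial/\partial p_j$, define

$$M_j=D_j\log h,\qquad m_j=1-M_j,\qquad \rho_j=\delta/F_j .$$

The number $M_j$ is the share of source $j$ in the output, and $\sum_jM_j=1$. Note that $\rho_j=1$ when $p_j=0$. When $0<M_j<1$, define $\nu_j$ by the equivalent relations

$$D_jM_j=M_jm_j(1-\nu_j),\qquad \frac{p_j^2}{h}\frac{\partial^2h}{\partial p_j^2}=-M_jm_j\nu_j . \tag{2}$$

The function $\mathbf g\mapsto E|\mathbf g^T\mathbf s|^{2c}$ is $C^2$ on $\mathbb C^N\setminus\{0\}$ for every $c>0$. Indeed, the second derivatives of $|y|^{2c}$ are $O(|y|^{2c-2})$, which is locally integrable in the plane. Taking $y$ as an integration variable, in place of a source with nonzero coefficient, justifies differentiation under the expectation. The same argument applies to noncircular GGDs and shows that these derivatives are jointly continuous in $\mathbf g$ and the GGD parameters.

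## 3. COMPLEX MAXIMUM LIKELIHOOD ICA

Put $\mathbf G=\mathbf W\mathbf A$, $\mathbf y=\mathbf G\mathbf s$ and $p_{ij}=|g_{ij}|^2$, and let $p_i$ denote the $i$th row of $(p_{ij})$. Up to a constant, the expected negative log-likelihood is

$$L(\mathbf G)=-\log|\det\mathbf G|^2+\sum_iF(p_i).$$

We study the mean flow of the update in [1]:

$$\dot{\mathbf W}=\big(\mathbf I-E\{\psi^*(\mathbf y)\mathbf y^H\}\big)\mathbf W,\qquad \psi_i^*=c\,|y_i|^{2c-2}y_i . \tag{3}$$

It can be written $\dot{\mathbf G}=-(\partial L/\partial\mathbf G^*)\mathbf G^H\mathbf G$, so it is a Riemannian gradient flow of $L$.

Let $\alpha_{ij}=F_j(p_i)$, and write $\delta_i,M_{ij},\rho_{ij},\nu_{ij}$ for the quantities of Section 2 evaluated at $p_i$. The equilibrium equation is

$$(\mathbf G^{-1})_{ji}=\alpha_{ij}g_{ij}^* . \tag{4}$$

By Euler's identity it implies $cF(p_i)=1$. Hence

$$M_{ij}=\alpha_{ij}p_{ij}=g_{ij}(\mathbf G^{-1})_{ji},$$

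and $(M_{ij})$ is doubly stochastic.

For a direction $\boldsymbol\Delta=(d_{ij})$, set $\mathbf Z=\boldsymbol\Delta\mathbf G^{-1}$, $v_{ij}=\mathrm{Re}(g_{ij}^*d_{ij})$ and $z_i=\mathrm{Re}\,Z_{ii}=\sum_j\alpha_{ij}v_{ij}$. At an equilibrium, Taylor expansion gives $L(\mathbf G+\epsilon\boldsymbol\Delta)=L(\mathbf G)+\epsilon^2Q(\boldsymbol\Delta)+o(\epsilon^2)$, where

$$Q=Q_0+2c\sum_iz_i^2,$$

$$Q_0=\mathrm{Re}\,\mathrm{tr}\,\mathbf Z^2+\sum_{i,j}\alpha_{ij}|d_{ij}|^2-2\sum_iz_i^2+2\sum_i\frac{h''(p_i)[v_i,v_i]}{h(p_i)} . \tag{5}$$

The vector $v_i$ is supported on the support of $p_i$. Since $h''(p)p=0$, the form $Q_0$ is unchanged when we add $\mathbf T\mathbf G$ to $\boldsymbol\Delta$ with $\mathbf T$ real and diagonal. This lets us make all $z_i$ vanish. Thus $Q$ has a negative direction whenever $Q_0$ has one.

## 4. GLOBAL STABILITY OF THE COMPLEX ML ICA UPDATE

We call an equilibrium *linearly unstable* if the linearization of (3) there has a positive eigenvalue. This holds exactly when $Q$ has a negative direction.

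**Theorem 1.** *Let $N\geq 1$, and let the sources be circular GGD with common shape $c\ge1/2$, $c\ne1$. An equilibrium of (3) is stable if and only if it is separating. More precisely:*

*(i) The separating equilibria are those for which $\mathbf G$ is a permutation matrix times a diagonal unitary matrix. Each is Lyapunov stable, and nearby trajectories converge exponentially to a separating equilibrium.*

*(ii) Every other equilibrium is linearly unstable.*

*(iii) If $c$ is rational, then for Lebesgue almost every initial matrix the solution of (3) converges to a separating equilibrium.*

Part (i) is the local statement of [1] with the phase freedom taken into account. Parts (ii) and (iii) are the new assertions. They follow from three inequalities for a single output.

**Proposition 1.** *Let $c\ge1/2$, $c\neq1$, and $p\ne0$. Then:*

*(P1) $h''(p)[v,v]\le0$ for every $v$ supported on the support of $p$.*

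*(P2) $\rho_j>1$ whenever $p_j>0$.*

*(P3) Whenever $0<M_j<1$,*

$$\nu_j>\frac{m_j(\rho_j-1)}{2+(1+m_j)(\rho_j-1)} . \tag{6}$$

For $c<1$, (P1) is a standard consequence of the Gaussian mixture representation [10]. For integer $c$, it says that $F$ is a Lorentzian polynomial in the sense of [11]. Related Schur concavity results appear in [12]. Our proof of (P1) for real $c>1$ uses the fact that the sources take values in the plane.

The instability assertion persists when the sources are slightly noncircular or have slightly different shapes.

**Corollary 1.** *For $N$ and $c$ as in Theorem 1, there is $\epsilon>0$ with the following property. Let source $j$ have density proportional to $\exp(-(\bar{\mathbf s}^T\mathbf K_j\bar{\mathbf s})^{c_j})$, where $\bar{\mathbf s}=[s_{re},s_{im}]^T$, $|c_j-c|<\epsilon$ and $\|\mathbf K_j-\mathbf I\|<\epsilon$. Then every non-separating equilibrium of the flow with the matched scores is linearly unstable.*

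All proofs are in the Appendix.

## 5. EXAMPLES

At $\mathbf G=\mathbf I$, formula (5) becomes

$$Q=\sum_{i<j}\Big(\rho\,(|Z_{ij}|^2+|Z_{ji}|^2)+2\,\mathrm{Re}\,Z_{ij}Z_{ji}\Big)+2c\sum_i(\mathrm{Re}\,Z_{ii})^2, \tag{7}$$

where $\rho=c^2\Gamma(2/c)/\Gamma(1/c)^2$. This $\rho$ is the stability indicator plotted in [1]. It equals $3/2$ for complex Laplacian sources ($c=1/2$) and $4/\pi$ for $c=2$. In these cases, and at nonpolynomial sub-Gaussian shapes such as $c=3/2$, Theorem 1 gives separation from almost every initial matrix without whitening.

As observed in [1], the indicator exceeds one for every $c\neq1$. The local analysis therefore finds no obstruction for heavy tails, but a global obstruction exists.

**Theorem 2.** *There is $c_0>0$ such that, for each $c\in(0,c_0)$ and some $N=N(c)$, the flow (3) with $N$ circular GGD sources of shape $c$ has stable non-separating equilibria. Together they attract a nonempty open set of initial matrices.*

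The dimensions in our construction are very large, and we do not estimate $c_0$.

## 6. CONCLUSIONS

For circular GGD sources with a common log-concave non-Gaussian shape, the only stable equilibria of the mean complex ML ICA flow are the separating ones. For rational shapes, this gives convergence from almost every initial point. For sufficiently small shapes, spurious attractors coexist with locally stable separating solutions. We have not determined the smallest admissible shape, proved convergence of individual trajectories for irrational shapes, or treated strong noncircularity or finite samples.

## A. APPENDIX

### A.1. Proof of Theorem 1 and Corollary 1

We assume Proposition 1, which is proved in A.2–A.4.

*Part (i).* Since $cE|s|^{2c}=1$, equation (4) gives the stated separating equilibria. By symmetry it suffices to consider $\mathbf G=\mathbf I$. By (7) and (P2), $Q$ is positive semidefinite, and its kernel is the tangent space of the torus of equilibria through $\mathbf I$.

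Near a manifold of equilibria with this property, both $L-L(\mathbf I)$ and $\|\nabla L\|^2$ are comparable to the squared distance from the manifold. Hence the excess cost and the speed decay exponentially, and the path length is at most a constant times the initial distance. This proves (i).

*Part (ii).* At a non-separating equilibrium, some $M_{ij}$ lies in $(0,1)$. Among such entries choose one with the largest $\rho_{ij}$, and write $M,m,\rho,\nu$ for its parameters. For real $x,t$ and all $n\ne i$, $l\ne j$, set

$$d_{ij}=g_{ij},\qquad d_{il}=0,\qquad d_{nj}=xg_{nj},\qquad d_{nl}=-Mt\,\frac{g_{nj}g_{il}}{g_{ij}} .$$

Let $\mathbf X$ have columns $g_{ij}\mathbf e_i$ and $\mathbf G\mathbf e_j-g_{ij}\mathbf e_i$. Let $\mathbf Y$ have rows $\mathbf e_j^T$ and $\mathbf e_i^T\mathbf G/g_{ij}-\mathbf e_j^T$. Then

$$\boldsymbol\Delta=\mathbf X\begin{bmatrix}1&0\\x&-Mt\end{bmatrix}\mathbf Y,\qquad \mathbf Y\mathbf G^{-1}\mathbf X=\begin{bmatrix}M&m\\m&-m\end{bmatrix},$$

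and therefore $\mathrm{tr}\,\mathbf Z^2=(M+mx+Mmt)^2-2Mmt$.

By (P2), $\alpha_{nl}\le\delta_n$. All nonzero shares in row $i$ and column $j$ lie in $(0,1)$, so the choice of pivot gives

$$\sum_{n\ne i}\delta_np_{nj}=\sum_{n\neq i}\rho_{nj}M_{nj}\le\rho m,\qquad \sum_{l\ne j}\frac{p_{il}}{p_{ij}}=\sum_{l\neq j}\frac{\rho_{il}M_{il}}{\rho M}\le\frac mM .$$

Thus the second term of (5) is at most $M+mx^2+\rho Mm^2t^2$. In the last two sums of (5), row $i$ contributes $-2M^2-2Mm\nu$. The other rows contribute nonpositive amounts by (P1).

Taking $x=-M(1+mt)/(1+m)$ and collecting terms,

$$Q_0\le Mm\Big[\frac{2m}{1+m}(1-t)^2+m(\rho-1)t^2-2\nu\Big].$$

The minimum of the bracket over $t$ is

$$\frac{2m(\rho-1)}{2+(1+m)(\rho-1)}-2\nu,$$

which is negative by (6). This proves (ii).

*Part (iii).* Hadamard's inequality and the homogeneity of $F$ show that the sublevel sets of $L$ are compact in $GL_N(\mathbb C)$. By homogeneity, $E|\mathbf g^T\mathbf s|^{2c}$ is proportional to the volume of

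$$\Big\{(\mathbf s,t):\ \sum_j|s_j|^{2c}\le1,\ \ 0\le t\le|\mathbf g^T\mathbf s|^{2c}\Big\}.$$

For rational $c$ this is a semialgebraic family. Volumes in such a family are definable in the o-minimal structure $\mathbb R_{\rm an,exp}$ [13], so $L$ is definable. The Kurdyka–Łojasiewicz inequality for definable $C^1$ functions [14] then gives every relatively compact gradient trajectory finite length. Hence every trajectory converges.

For a $C^1$ local diffeomorphism, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set [15]. Applying this to the time-one map of (3) proves (iii). ∎

*Corollary 1.* Suppose the corollary fails. Then there are parameters tending to the circular model and non-separating equilibria $\mathbf G_n$ with positive semidefinite Hessians.

The diagonal equilibrium equations bound the row norms of $\mathbf G_n$ above and below. The equation $\mathbf G_n^{-H}=E\{\psi^*\mathbf s^H\}$ then bounds the inverses. A subsequence therefore converges to an equilibrium of the circular model with positive semidefinite Hessian. By Theorem 1 this limit is separating, and after relabeling the sources it is diagonal.

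Write $\mathbf G_n=\boldsymbol\Lambda_n+\mathbf O_n$, with $\boldsymbol\Lambda_n$ diagonal and $\mathbf O_n\ne0$ off-diagonal. The derivative of the cost along $\mathbf O_n$ vanishes at $\mathbf G_n$. It also vanishes at $\boldsymbol\Lambda_n$, because the sources are independent and centered. By (7) and continuity, the second derivative along the segment joining them is positive for large $n$. This is a contradiction. ∎

### A.2. A monotonicity property for $c>1$

Let $t$ and $\tilde t$ be cosines of independent uniform angles.

**Lemma 1.** *Let $\Theta>0$ be $C^3$ on $(0,\infty)$, and suppose that $(u\Theta')'/\Theta$ is nonincreasing. Then $K(u,v)=E\,\Theta(u+v+2\sqrt{uv}\,t)$ satisfies $\partial_u\partial_v\log K\le0$ for $u\ne v$.*

*Proof.* For $C^1$ functions on $[-1,1]$, define

$$\omega(\phi,\theta)=E\Big\{\big(\phi(\tilde t)\theta(t)-\phi(t)\theta(\tilde t)\big)\frac{1-t\tilde t}{t-\tilde t}\Big\}.$$

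We claim that for $\theta\in C^3[-1,1]$,

$$\begin{aligned}\omega(\theta'',\theta)&=2E\theta'\,E\{t\theta'\}-2E\theta\,E\{t\theta''\},\\ \omega((t\theta')',\theta)&=(E\theta')^2+(E\{t\theta'\})^2-2E\theta\,E\{t(t\theta')'\}.\end{aligned}\tag{8}$$

Exponentials span a dense subspace of $C^3[-1,1]$, so it suffices to check the polarized identities on $e^{\xi t}$ and $e^{\eta t}$. The modified Bessel functions satisfy $I_0(\xi)=Ee^{\xi t}$, $I_1=I_0'$ and $(\xi I_1)'=\xi I_0$. Put $\Omega=\omega(e^{\xi t},e^{\eta t})$ and $\Pi_n=I_n(\xi)I_n(\eta)$.

We have $(\partial_\eta-\partial_\xi)\Omega=2(\Pi_0-\Pi_1)$, and $\Omega=0$ when $\xi=\eta$. These two facts determine $\Omega$ and give

$$(\xi+\eta)\,\Omega=2\big[\eta I_0(\xi)I_1(\eta)-\xi I_1(\xi)I_0(\eta)\big].$$

Multiplying by $\xi-\eta$ gives the first polarized identity. Differentiating gives

$$(\xi-\eta+\xi^2\partial_\xi-\eta^2\partial_\eta)\,\Omega=2\xi\eta(\Pi_0+\Pi_1)-2(\xi^2+\eta^2)\Pi_0,$$

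which is the second.

Now write $u=x_1^2$, $v=x_2^2$, $P=2x_1x_2$ and $U=u+v+Pt$. Put

$$\theta(t)=\Theta(U),\qquad \phi(t)=U\Theta''(U)+\Theta'(U)=P^{-2}\big[(u+v)\theta''+P(t\theta')'\big].$$

Then

$$K_{x_1}=\tfrac2P E\{(x_1+x_2t)\theta'\},\qquad K_{x_2}=\tfrac2PE\{(x_2+x_1t)\theta'\},\qquad K_{x_1x_2}=4E\{t\phi\}.$$

The last formula uses $E\{(1-t^2)\theta''\}=E\{t\theta'\}$. By (8),

$$K_{x_1}K_{x_2}-KK_{x_1x_2}=2\,\omega(\phi,\theta).$$

Since $\phi/\theta$ is nonincreasing, the integrand of $\omega(\phi,\theta)$ is nonnegative. ∎

For the rest of A.2 and A.3, let $c>1$. A change of variables gives

$$k'(u)=\int_0^\infty e^{-z}(1+z/u^c)^{a-1}\,dz-1,$$

so $k$ is strictly decreasing and strictly convex.

Let $r=\sum_l\sqrt{p_l}\,s_l$ be any finite mixture, possibly zero. For $\gamma>-1$ and $u>0$, put $\Theta_\gamma(u)=E|\sqrt u+r|^{2\gamma}$. A nonzero $r$ has a radially nonincreasing $C^2$ density with rapidly decaying derivatives, because these properties are preserved by convolution. For $\gamma>0$,

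$$u\Theta_\gamma'(u)=\gamma^2\int_0^u\Theta_{\gamma-1}. \tag{9}$$

So $\Theta_\gamma$ is strictly increasing and $C^3$. Moreover, $\log\Theta_\gamma$ is convex in $\log u$, since averages of log-subharmonic functions are log-subharmonic.

**Lemma 2.** *For every $\gamma>0$, every mixture $r$, and every source $l$ present in $r$, the function*

$$\kappa_l(u)=E\{k(|s_l|^2)\,|\sqrt u+r|^{2\gamma}\}\big/\Theta_\gamma(u)$$

*is nondecreasing.*

*Proof.* Let $(H_\gamma)$ be the statement that $\Theta_{\gamma-1}/\Theta_\gamma$ is nonincreasing for every mixture. It holds for $0<\gamma\le1$. In that range $\Theta_{\gamma-1}$ is nonincreasing, being a convolution of radially nonincreasing functions, while $\Theta_\gamma$ increases.

Assume $(H_\gamma)$, and apply Lemma 1 to the function $\Theta_\gamma$ of the mixture $r-\sqrt{p_l}\,s_l$. The resulting kernel $K$ is $C^1$ across the diagonal. This is true even for the zero mixture, since $|y|^{2\gamma-1}$ is integrable along circles. Thus $\partial_u\log K$ is nonincreasing in $v$.

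Now $\kappa_l(u)$ is the mean of $k(v)$ under the weight $K(u,p_lv)f(v)$. This weight decreases in likelihood ratio order as $u$ grows, and $k$ is decreasing. Hence $\kappa_l$ is nondecreasing.

It remains to deduce $(H_{\gamma+1})$. Euler's identity, (9) and integration by parts as in (1) give

$$\frac{\Theta_{\gamma+1}(u)}{(\gamma+1)\Theta_\gamma(u)}=\frac{\int_0^u\Theta_\gamma}{\Theta_\gamma(u)}+\sum_lp_l\kappa_l(u). \tag{10}$$

Also, by (9),

$$\frac{\Theta_\gamma'(u)}{\Theta_\gamma(u)}=\gamma^2\int_0^1\frac{\Theta_{\gamma-1}(xu)}{\Theta_\gamma(xu)}\cdot\frac{\Theta_\gamma(xu)}{\Theta_\gamma(u)}\,dx .$$

Both factors are nonincreasing in $u$, the second by convexity of $\log\Theta_\gamma$ in $\log u$. So $\Theta_\gamma$ is log-concave, and the first term on the right of (10) is nondecreasing. This proves $(H_{\gamma+1})$ and completes the induction. ∎

### A.3. Proof of Proposition 1 for $c>1$

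Throughout, $\gamma=c-1$.

*Proof of (P2).* The conditional mean of $|y|^{2\gamma}$ given $|s_j|$ is strictly increasing, and $k$ is strictly decreasing. Chebyshev's covariance inequality and (1) give $F_j<\delta$.

*Proof of (P1).* Restrict to the support of $p$. For $j\ne l$, the quantity $\sigma^2/\rho_l$ is the mean of $\kappa_l(u)$ under the weight $\Theta_\gamma(u)f(u/p_j)$, where $r=y-\sqrt{p_j}\,s_j$. This weight increases with $p_j$ in likelihood ratio order. By Lemma 2, the matrix

$$B_{lj}=D_j\log(F_l/\delta)$$

has nonnegative off-diagonal entries. Its rows sum to zero by homogeneity, so its eigenvalues have nonpositive real parts.

The matrix $P_{lj}=D_j\log F_l$ is self-adjoint for the weights $p_lF_l$, and $P\mathbf 1=\gamma\mathbf 1$. It differs from $B$ by a matrix with identical rows, so the two induce the same map modulo constant vectors. Hence $P$ is negative semidefinite on the weighted orthogonal complement of $\mathbf 1$. Equivalently, $F''[v,v]\le0$ whenever $\sum_lF_lv_l=0$. On this hyperplane $h''$ is a positive multiple of $F''$. Since $h''(p)p=0$, (P1) follows.

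*Proof of (P3).* We drop the index $j$.

**Step 1: Gaussian interference is the worst case.** Scale so that $p_j=1$, and let $\Phi=\Theta_c$ for $r=y-s_j$. By (9) and (10),

$$S(u)(u\Phi')'+u\Phi'=c\Phi,\qquad S=\sum_{l\ne j}p_l\kappa_l,$$

and $S$ is positive and nondecreasing. If $r$ is replaced by a circular Gaussian of variance $R$, the corresponding function $\Phi_R$ solves the same equation with $S\equiv R$. The share of $s_j$ then varies continuously from one to zero as $R$ runs over $(0,\infty)$. Choose $R$ so that it equals $M$.

Put $e=u\Phi'/\Phi<c$, and define $e_R$ likewise. Then $e'+e^2/u=(c-e)/S$, so $d=e-e_R$ satisfies

$$d'+\Big(\frac1R+\frac{e+e_R}{u}\Big)d=(c-e)\Big(\frac1S-\frac1R\Big),\qquad d(0)=0 .$$

The coefficient of $d$ is bounded near zero. The right side changes sign at most once, from positive to negative, and hence so does $d$. Thus $\Phi/\Phi_R$ is first nondecreasing and then nonincreasing.

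Give $u$ the probability density proportional to $f\Phi$, and put $w=u^c$. Differentiating $F=\int\Phi(u)f(u/p_j)\,du/p_j$ gives

$$Ew=a+M,\qquad \mathrm{Var}\,w=Ew+aMm(1-\nu).$$

Integrating $\delta=\sigma^2\int(u\Phi')'f$ by parts twice gives

$$\rho=\frac{c\sigma^2}{M}\,E\{w^{2-a}-w^{1-a}\}.$$

The same formulas hold for $\Phi_R$. The two laws of $w$ have equal means, and the difference of their densities has sign pattern $-,+,-$. By the cut criterion [16], every convex function of $w$ has at least as large a mean in the Gaussian case. Both $w^2$ and $w^{2-a}-w^{1-a}$ are convex, so $\nu\ge\nu_R$ and $\rho\le\rho_R$. The right side of (6) increases with $\rho$, so it suffices to prove (6) for Gaussian $r$.

**Step 2: two bounds in the Gaussian case.** Now normalize $R=1$ and let $p=p_j$ vary. Write $\Theta=\Theta_\gamma$, and let $\langle\cdot\rangle$ denote the mean under the weight $f(u)\Theta(pu)$. Put $q=D\log F_j>0$. From (1), (2), Euler's identity and integration by parts,

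$$\rho=\frac{\sigma^2}{\langle k\rangle},\qquad \frac Mm=p\langle k\rangle,\qquad q=\frac{\langle u\rangle}{\langle k\rangle}-1=\gamma M-m\nu . \tag{11}$$

In particular, $\nu=D\log\rho$.

From now on let $e=u\Theta'/\Theta$. This function is nondecreasing and satisfies $ue'=u(\gamma-e)-e^2$, so $e\le\gamma$. Differentiating twice gives

$$ue'''+(2+u+2e)e''=-2e'(1+e')\le0 .$$

Since $e$ is smooth at zero, integration from zero shows that $e$ is concave. For any function $\chi$ of at most linear growth, $D\langle\chi\rangle=\mathrm{Cov}(\chi(u),e(pu))$. Taking $\chi=k$ shows that $\nu\ge0$.

Define

$$\beta=\frac{\Gamma(1+2a)}{\Gamma(1+a)^2}=\frac{2\sigma^2}{k(0)},\qquad \lambda=\frac{2-\beta}4\in(0,\tfrac12).$$

We claim that

$$\rho<1+2\lambda q,\qquad \nu\ge D\log(1+\lambda q). \tag{12}$$

The function $(1-2\lambda)k+2\lambda u-\sigma^2$ is strictly convex, vanishes at zero, and has mean zero under $f$. It is therefore negative and then positive. Since $\Theta$ is strictly increasing, its mean $\langle\cdot\rangle$ is positive. By (11), this is the first inequality.

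For the second, let $\chi=(1-\lambda)k+\lambda u$. Then $(1+\lambda q)/\rho=\langle\chi\rangle/\sigma^2$, so we must show $\mathrm{Cov}(\chi(u),e(pu))\le0$. On pairs $u<v$, take the probability density proportional to

$$(v-u)^2(uv)^\gamma f(u)f(v).$$

The covariance is a positive multiple of $E\{JH\}$, where

$$J=\frac{\chi(v)-\chi(u)}{v-u},\qquad H=\frac{\Theta(pu)\Theta(pv)}{(uv)^\gamma}\cdot\frac{e(pv)-e(pu)}{v-u}.$$

Here $J$ is nondecreasing in both variables, while $H\ge0$ is nonincreasing in both. The pair density is log-supermodular, so the FKG inequality [17] gives $E\{JH\}\le EJ\cdot EH$. It remains to show $EJ\le0$.

This condition says that the mean of $\chi$ under the weight $u^zf$ is no larger at $z=c$ than at $z=c-1$. That mean equals $(1+\lambda z)Eu^{z+1}/((z+1)Eu^z)$. So the condition is

$$\beta(1+\lambda c)\le(1+a)\big(1+\lambda(c-1)\big).$$

With $b=a(1-a)\le1/4$ and $d=1+a-\beta$, it rearranges to

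$$d\,(1+a+b+d)\ge b\,(1+a). \tag{13}$$

Gauss's summation formula gives $\beta=\sum_{n\ge0}\binom an^2$, and $|\binom an|\le b/n$ for $n\ge2$. Hence $d\ge b-\frac23b^2\ge\frac56b$. The left side of (13) is therefore at least $b(1+a)-\frac43b^2+\frac{55}{36}b^2$. This proves (13), and with it (12).

**Step 3: a differential inequality.** Put $z=q/M$. By (11), $0<z\le\gamma$. Define

$$\vartheta=\nu\,\frac{1+(1+m)\lambda q}{m\lambda q}=(\gamma-z)\,\frac{1+(1-m^2)\lambda z}{m^2\lambda z}.$$

The last expression is nonincreasing in $z$ and in $m$. Also, $m$ is nonincreasing in $p$, because $\log F$ is convex in $\log p$. By (2) and (12),

$$D\log z\le\nu\,\frac{1+\lambda q}{\lambda q}-m(1-\nu)=m(\vartheta-1).$$

Suppose $\vartheta(p_0)<1$. On any interval where $\vartheta<1$, both $z$ and $m$ are nonincreasing, so $\vartheta$ is nondecreasing. It follows that $\vartheta\le\vartheta(p_0)$ on all of $(0,p_0]$. On that interval $D\log z\le-m(p_0)(1-\vartheta(p_0))$, so $z\to\infty$ as $p\to0$. This contradicts $z\le\gamma$.

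Hence $\vartheta\ge1$, that is,

$$\nu\ge\frac{m\lambda q}{1+(1+m)\lambda q}.$$

Since $\lambda q>(\rho-1)/2$ by (12), inequality (6) follows. ∎

### A.4. Proof of Proposition 1 for $1/2\le c<1$

For every $c<1$, the function $e^{-u^c}$ is completely monotone. Thus $s_j$ is a standard circular Gaussian multiplied by an independent $\sqrt{\tau_j}$, where

$$E\tau^z=\frac{\Gamma(a(z+1))}{\Gamma(a)\Gamma(z+1)} .$$

With $V=\sum_lp_l\tau_l$, we have $F=\Gamma(1+c)EV^c$ and $\rho_j=E\tau\,EV^{c-1}/E\{\tau_jV^{c-1}\}$. The reverse Minkowski inequality gives (P1), and Chebyshev's covariance inequality gives (P2).

Put $X=p_j\tau_j$, $R=V-X$ and $b=2-c$. Direct differentiation gives

$$\begin{aligned}Mm\nu\,EV^c&=(1-c)\,E\{V^{-b}(mX-MR)^2\},\\ M(\rho-1)\,EV^c&=E\{(EX-X)V^{1-b}\}.\end{aligned}\tag{14}$$

We show that, for every constant $R>0$ and every real $x_0$,

$$2(1-c)\,E\{V^{-b}(X-x_0)^2\}\ge E\{(EX-X)V^{1-b}\}. \tag{15}$$

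Taking $x_0=MR/m$ and averaging over $R$ then gives $\nu\ge m(\rho-1)/2$, which implies (6).

Let $\mu$ be the positive measure defined by $\mathrm{Cov}(X,\phi(X))=\int\phi'\,d\mu$. Set

$$A_z=EV^{-z},\qquad B_z=E\{XV^{-z}\},\qquad C_z=\int(x+R)^{-z}\,d\mu(x).$$

Then $A_{z-1}-EV\cdot A_z=-zC_{z+1}$. The right side of (15) equals $(1-c)C_b$, and

$$\min_{x_0}E\{V^{-b}(X-x_0)^2\}=A_{b-2}-\frac{A_{b-1}^2}{A_b}=b\,C_{b+1}\frac{A_{b-1}}{A_b}-(b-1)C_b .$$

So (15) follows from

$$\frac{C_{b+1}}{C_b}\ \ge\ \frac{B_{b+1}}{B_b}\ \ge\ \Big(1-\frac1{2b}\Big)\frac{A_b}{A_{b-1}} . \tag{16}$$

*First inequality in (16).* The ratio $\ell(z)=EX^{z+1}/EX^z$ is proportional to $\Gamma(az+2a)/\Gamma(az+a+1)$. It is a Bernstein function, because $0<a-1\le1$. Hence $(\ell(z)-\ell(0))/z=\int_{(0,1]}t^z\,\pi(dt)$ for a positive measure $\pi$. Comparing Mellin transforms gives

$$\int\phi\,d\mu=\int_{(0,1]}E\{tX\phi(tX)\}\,\pi(dt).$$

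It therefore suffices to show that $E\{X(tX+R)^{-b-1}\}/E\{X(tX+R)^{-b}\}$ is nonincreasing in $t$. Equivalently, $E\{X(tX+R)^{-b}\}$ must be log-concave in $\log t$.

This function is proportional to $Ee^{-tY/R}$, where $Y$ is the size-biased $X$ times an independent Gamma$(b)$ variable. Up to scale, the moments $EY^z$ are proportional to

$$\Gamma(az+2a+1)\,\Gamma(z+b)/\Gamma(z+3).$$

So $Y$ is a multiple of the independent product Gamma$(2a+1)^a\cdot$ Beta$(b,3-b)$. The logarithms of both factors have log-concave densities. Prékopa's theorem gives the required log-concavity.

*Second inequality in (16).* We use Berck's theorem [18], combined with Ball's construction [19]: if $\boldsymbol\xi$ has an even log-concave density on $\mathbb R^n$ and $-1<z<0$, then $\mathbf x\mapsto(E|\mathbf x^T\boldsymbol\xi|^z)^{1/z}$ is a norm.

Since $c\ge1/2$, this applies to the real parts of $\sqrt{p_j}\,s_j$ and of an independent circular Gaussian of variance $R$. It shows that

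$$t\mapsto\big(E(t^2X+R)^{1-b}\big)^{1/(2-2b)}$$

is convex. The endpoint $c=1/2$ follows by letting $z\downarrow-1$.

With $\theta=B_b/A_{b-1}$, nonnegativity of the second derivative at $t=1$ reads

$$2b\,E\{X^2V^{-b-1}\}/A_{b-1}\le\theta+(2b-1)\theta^2 .$$

Substituting $X^2=XV-XR$ and $1-\theta=RA_b/A_{b-1}$ gives the second inequality in (16). ∎

### A.5. Proof of Theorem 2

We construct sparse orthogonal matrices whose moduli are rigid, and then match their sparsity to $c$. For a real orthogonal $\mathbf U$ and a real array $x$ on its support, put $\mathbf Z_U(x)=(\mathbf U\circ x)\mathbf U^T$, where $\circ$ is the entrywise product.

**Lemma 3.** *There is $\eta>0$ such that, for every $n\ge1$, some real orthogonal $\mathbf U$ with entries in $\{0,\pm2^{-n}\}$ has the following properties.*

*(R1) $\|\mathbf Z_U(x)+\mathbf Z_U(x)^T\|^2\ge\eta\|\mathbf Z_U(x)\|^2$ for all $x$, in the Frobenius norm.*

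*(R2) If $\mathbf Z_U(x)$ is symmetric, then $\mathbf U\circ e^{\mathrm ix}$ is unitary.*

*Proof.* For $n=1$, take the circulant matrix $\mathbf B$ with first row $\frac12(-1,1,1,0,1,0,0)$. Write $x_d(i)=x_{i,i+d}$, with indices modulo 7. The equation $\mathbf Z^T=\pm\mathbf Z$ implies

$$x_{2d}(i)-x_d(i)=\pm\big(x_d(i+d)-x_0(i+d)\big),\qquad d\in\{1,2,4\}.$$

On the Fourier mode $\omega^i$, with $\omega^7=1$, the differences $y_d=x_d-x_0$ satisfy $y_{2d}=(1\pm\omega^d)y_d$.

For the minus sign, $\prod_d(1-\omega^d)$ has modulus $0$ or $\sqrt7$, so $y=0$. The zero diagonal of $\mathbf Z$ then forces $x=0$. This gives (R1) for some $\eta\in(0,2]$.

For the plus sign, $y=0$ when $\omega=1$, and $y$ has at most one free parameter for each other $\omega$. The solution space thus has dimension at most $7+6=13$. It therefore consists of the arrays $x_{il}=\phi_i+\phi'_l$, which gives (R2).

Given $\mathbf U$ of order $N$, define a matrix indexed by $\mathbb Z_7^N\times\{1,\dots,N\}$ by

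$$U'_{(z,i),(z',l)}=U_{il}B_{z_lz'_l}$$

when $z$ and $z'$ agree outside coordinate $l$, and zero otherwise. It is the product of two block diagonal orthogonal matrices. The first has a copy of $\mathbf U$ for each $z$, and the second has a copy of $\mathbf B$ for each coordinate line. This is a variant of the block product of Diţă [20].

Write an array on the support as $x(z,i,l,v)$, with $v=z'_l$, and let $\bar x(z,i,l)=\sum_vB_{z_lv}^2\,x(z,i,l,v)$. The diagonal block of $\mathbf Z_{U'}(x)$ at $z$ is $\mathbf Z_U(\bar x(z))$.

The only other nonzero blocks join two points of a coordinate line. Fix a line in direction $l$, and let $z$ be its point with $z_l=w$. The block from position $w$ to position $w'\neq w$ has entries $U_{il}U_{i'l}\,\xi_{ww'}(i)$, where

$$\xi_{ww'}(i)=\sum_vB_{wv}B_{w'v}\,x(z,i,l,v).$$

Give $i$ the law $U_{il}^2$. This block contributes

$$\mathrm{Var}\,\xi_{ww'}+\mathrm{Var}\,\xi_{w'w}+(E\xi_{ww'}\pm E\xi_{w'w})^2$$

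to $\|\mathbf Z\pm\mathbf Z^T\|^2$, and $E\xi_{ww'}^2$ to $\|\mathbf Z\|^2$. The matrix $(E\xi_{ww'})$, completed with a zero diagonal, equals $\mathbf Z_B(x')$ for $x'=E(x-\bar x)$. So (R1) passes to $\mathbf U'$ with the same $\eta$.

If $\mathbf Z$ is symmetric, all the variances vanish. Since the rows of $\mathbf B$ form a basis, $x=\bar x+x'$. Every $\mathbf Z_U(\bar x(z))$ and every $\mathbf Z_B(x')$ is symmetric. Applying (R2) to the blocks of both factors proves (R2) for $\mathbf U'$. ∎

**Lemma 4.** *For every sufficiently small $c$, there is $n\geq1$ such that an equal mixture of $\ell=4^n$ sources has $\rho\ge3$ and $\nu\le\eta/16$.*

*Proof.* We use a stable limit of the kind studied in [21]. Fix $\kappa\in(1-\eta/16,1)$. Since $\rho$ and $\nu$ are scale invariant, we may assume that $|s|^2$ has density

$$\varepsilon\exp\big(-(1+\kappa)(u^c-1)/c\big),$$

where $\varepsilon$ is the normalizing constant. The exponential is at most $u^{-1-\kappa}$, and tends to it as $c\to0$. By Fatou's lemma, $\varepsilon\to0$. Choose $\ell=4^n$ with $\ell\varepsilon\in[1,4)$. It suffices to argue along sequences $c\to0$ on which $\ell\varepsilon$ converges.

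Let $V=\tau_1+\dots+\tau_\ell$ and $\Psi(t)=Ee^{-tV}$. We have $Ee^{-t\tau}=EJ_0(2\sqrt t\,|s|)$, with $J_0$ the Bessel function, and $0\le1-J_0(2\sqrt x)\le\min(x,2)$. Dominated convergence gives $\Psi(t)\to e^{-bt^\kappa}$ for some $b>0$, together with a uniform bound $1-\Psi(t)\le Ct^\kappa$. By convexity, $\Psi'$ converges as well.

The uniform bound keeps $EV^{\kappa/2}$ bounded, so $\limsup EV^c\le1$ by Jensen's inequality. Fatou's lemma gives $EV\to\infty$ and

$$\liminf EV^{c-1}=\liminf\frac1{\Gamma(1-c)}\int_0^\infty t^{-c}\,\Psi\,dt>0 .$$

Hence $\rho=EV\cdot EV^{c-1}/EV^c\to\infty$.

Formula (14) holds for all $c<1$. With symmetry it gives

$$1-\frac\nu{1-c}=\frac{\ell^2E\{\tau_1\tau_2V^{c-2}\}}{EV^c}=\frac{\int_0^\infty t^{1-c}\,(\Psi')^2/\Psi\;dt}{\Gamma(2-c)\,EV^c}.$$

By Fatou's lemma, the lower limit is at least $\int_0^\infty b^2\kappa^2t^{2\kappa-1}e^{-bt^\kappa}dt=\kappa$. Thus $\limsup\nu\le1-\kappa<\eta/16$. ∎

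To prove Theorem 2, take $n$ from Lemma 4 and $\mathbf U$ from Lemma 3. Choose $\varsigma>0$ so that the rows of $\mathbf G=\varsigma\mathbf U$ satisfy $cF=1$. Then $\alpha_{ij}=\varsigma^{-2}$ on the support and $\alpha_{ij}=\rho\varsigma^{-2}$ off it. By (4) and (R2), the matrices $\varsigma\,\mathbf U\circ e^{\mathrm ix}$, with $x$ small and $\mathbf Z_U(x)$ symmetric, form a manifold of non-separating equilibria.

Consider a direction $\varsigma\boldsymbol\Delta$ with all $z_i=0$. Split $\boldsymbol\Delta$ into its parts on and off the support, and let $\mathbf H$ be the Hermitian part of $\boldsymbol\Delta\mathbf U^T$. On the support of a row, $h''$ is permutation invariant and annihilates constant vectors. Therefore (2) and (5) give

$$Q_0\ge2\|\mathbf H\|^2+(\rho-1)\|\boldsymbol\Delta_{\rm off}\|^2-2\nu\|\mathrm{Re}\,\boldsymbol\Delta_{\rm on}\|^2 .$$

By (R1),

$$\|\mathrm{Re}\,\boldsymbol\Delta_{\rm on}\|^2\le\frac8\eta\big(\|\mathbf H\|^2+\|\boldsymbol\Delta_{\rm off}\|^2\big).$$

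Hence $Q_0\ge\|\mathbf H\|^2+\|\boldsymbol\Delta_{\rm off}\|^2$. Since $Q_0$ is invariant under row scaling, $Q\ge0$ in every direction. Equality forces $z_i=0$, $\mathbf H=0$, $\boldsymbol\Delta_{\rm off}=0$ and $\mathrm{Re}\,\boldsymbol\Delta=0$. In other words, $\boldsymbol\Delta=\mathrm i\,\mathbf U\circ x$ with $\mathbf Z_U(x)$ symmetric.

The kernel of $Q$ is thus the tangent space of the manifold of equilibria. The argument for Theorem 1(i) shows that $\mathbf G$ is stable and that all nearby trajectories converge to this manifold. ∎

## B. REFERENCES

[1] H. Li and T. Adalı, "Stability analysis of complex maximum likelihood ICA using Wirtinger calculus," in *Proc. ICASSP*, 2008.

[2] S.-I. Amari, T.-P. Chen, and A. Cichocki, "Stability analysis of learning algorithms for blind source separation," *Neural Networks*, vol. 10, 1997.

[3] J.-F. Cardoso and T. Adalı, "The maximum likelihood approach to complex ICA," in *Proc. ICASSP*, 2006.

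[4] H. Li and T. Adalı, "Algorithms for complex ML ICA and their stability analysis using Wirtinger calculus," *IEEE Trans. Signal Processing*, vol. 58, 2010.

[5] B. Loesch and B. Yang, "Cramér–Rao bound for circular and noncircular complex independent component analysis," *IEEE Trans. Signal Processing*, vol. 61, 2013.

[6] P. Forré, "Foundations of independent component analysis," arXiv:2608.13229, 2026.

[7] C. C. Cheung and L. Xu, "Some global and local convergence analysis on the information-theoretic independent component analysis approach," *Neurocomputing*, vol. 30, 2000.

[8] N. Boumal, "Maximizing the 4-norm over orthogonal matrices has a benign landscape," *Race to the Bottom* (blog), 2024, revised July 2026.

[9] D. Jin, "Local maxima of the entrywise $\ell_4$ norm on the orthogonal group," arXiv:2607.12431, 2026.

[10] A. Eskenazis, P. Nayar, and T. Tkocz, "Gaussian mixtures: entropy and geometric inequalities," *Ann. Probab.*, vol. 46, 2018.

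[11] P. Brändén and J. Huh, "Lorentzian polynomials," *Ann. of Math.*, vol. 192, 2020.

[12] A. Baernstein II and R. C. Culverhouse, "Majorization of sequences, sharp vector Khinchin inequalities, and bisubharmonic functions," *Studia Math.*, vol. 152, 2002.

[13] G. Comte, J.-M. Lion, and J.-P. Rolin, "Nature log-analytique du volume des sous-analytiques," *Illinois J. Math.*, vol. 44, 2000.

[14] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, 1998.

[15] J. D. Lee, I. Panageas, G. Piliouras, M. Simchowitz, M. I. Jordan, and B. Recht, "First-order methods almost always avoid strict saddle points," *Math. Program.*, vol. 176, 2019.

[16] S. Karlin and A. Novikoff, "Generalized convex inequalities," *Pacific J. Math.*, vol. 13, 1963.

[17] S. Karlin and Y. Rinott, "Classes of orderings of measures and related correlation inequalities I," *J. Multivariate Anal.*, vol. 10, 1980.

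[18] G. Berck, "Convexity of $L_p$-intersection bodies," *Adv. Math.*, vol. 222, 2009.

[19] K. Ball, "Logarithmically concave functions and sections of convex sets in $\mathbb R^n$," *Studia Math.*, vol. 88, 1988.

[20] P. Diţă, "Some results on the parametrization of complex Hadamard matrices," *J. Phys. A*, vol. 37, 2004.

[21] G. Ben Arous, L. V. Bogachev, and S. A. Molchanov, "Limit theorems for sums of random exponentials," *Probab. Theory Related Fields*, vol. 132, 2005.
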